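# Convex Combination of Ordinary Least Squares and the Anderson–Rubin Confidence Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anderson–Rubin (AR) confidence set keeps its level however weak the instruments are, but it can be very large. We ask whether it can be combined, at no cost, with the ordinary least squares (OLS) estimator that includes the instruments as controls. The model has $k$ endogenous regressors, $l$ instruments, and normal homoscedastic errors with unknown covariance. The confidence level is at least 90%, and the sample size exceeds a fixed power of $l$. For $k\ge3$, we construct an explicit set whose volume never exceeds that of the AR set and whose finite-sample coverage is strictly higher, at every instrument strength and degree of confounding. Near exogeneity, its volume gain persists as the instruments become strong. We prove that such a persistent gain is impossible for $k\le2$. For large $k$, a second set with exact validity and no larger volume shortens the AR set, per coordinate, by the factor $\sqrt{1-\pi^*}$, where $\pi^*$ is the mean-square optimal weight on OLS. This requires $\sqrt l\log l=o(k)$, a Cragg–Donald statistic bounded above one by a fixed margin, and error and first-stage correlations bounded away from one. No valid confidence set has a uniformly better factor.

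## 1. Introduction

Instrumental variables (IVs) remove the bias of OLS at a price in precision. Ginestet, Emsley and Landau (2015) asked whether this price must always be paid. They proposed the convex least squares (CLS) estimator, a data-dependent average of OLS and two-stage least squares (TSLS), and showed that the optimal proportion does at least as well as either component. They left the theory of confidence statements open. Can the precision of the optimal combination be turned into a smaller valid confidence set? Can this be done when instruments may be weak, without ever doing worse than the standard procedure?

For point estimation, much is now known. Hansen (2017) showed that shrinking TSLS toward OLS lowers asymptotic risk with strong instruments, local endogeneity and at least three endogenous regressors. DiTraglia (2016) studied averaging, and conservative inference after averaging, under strong identification. Andrews and Mikusheva (2026) proved that TSLS is inadmissible under squared error in the weak-instrument limit experiment with known covariance.

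For inference, the benchmark is the set of Anderson and Rubin (1949), which is exact in normal samples at any instrument strength. With one regressor, the underlying test has strong optimality properties (Moreira, 2009; Chernozhukov, Hansen and Jansson, 2009). These concern power rather than volume. Indeed, with one regressor and one instrument, Lee et al. (2023) obtained valid intervals that were shorter than AR in all the specifications they examined.

The closest results on volume concern a multivariate normal mean. The usual ball is inadmissible in three or more dimensions and admissible in one or two (Stein, 1962; Brown, 1966; Joshi, 1967, 1969). Hwang and Casella (1982) raised its coverage by recentring. Shinozaki (1989) and Tseng and Brown (1997) reduced its volume by deforming it toward a point, an idea that we also use. Beran (1995) and Samworth (2005) studied asymptotically valid balls centred at Stein estimators. In the IV model, these results describe only the strong-instrument limit. Away from that limit, the AR set has random shape and may be empty or unbounded, and the first stage cannot be estimated consistently.

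In this paper, we answer both questions in the normal homoscedastic IV model, for levels of at least 90% and samples larger than a fixed power of the number of instruments. With at least three endogenous regressors, the exact AR set is dominated. Three is the smallest number for which a first-order gain is available. With many regressors, under the conditions of Proposition 3, the whole gain of the optimal convex combination can be obtained while keeping exact validity and never increasing volume.

Section 2 gives the basic construction and the threshold at three regressors. Section 3 treats many regressors, and Section 4 concludes. All proofs are in the appendix.

## 2. Combining OLS and the Anderson–Rubin Set

### 2.1 Ordinary Least Squares (OLS)

Consider the model
$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \mathbf X=\mathbf Z\boldsymbol\Gamma+\mathbf D,$$
where $\mathbf X$ is $n\times k$ and $\mathbf Z$ is $n\times l$. Exogenous covariates can be projected out beforehand, with $n$ reduced accordingly. We assume:

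- **(A1) Normality:** $\mathbf Z$ is fixed and has rank $l\ge k$. The rows of $[\boldsymbol\varepsilon,\mathbf D]$ are i.i.d. centred normal, with unknown nonsingular covariance.
- **(A2) Level:** $0<\alpha\le0.1$.
- **(A3) Sample size:** $d:=n-l\ge l^{K_0}$, where $K_0$ is a sufficiently large constant depending only on $\alpha$.

The matrix $\boldsymbol\Gamma$ is unrestricted. Let $\Omega$ be the covariance of a row of $[\mathbf y,\mathbf X]$, let $\mathbf H_z$ be the projection onto the columns of $\mathbf Z$, and put
$$\widehat\Omega:=[\mathbf y,\mathbf X]'(\mathbf I-\mathbf H_z)[\mathbf y,\mathbf X]/d,\qquad \widehat{\boldsymbol\beta}:=\widehat\Omega_{22}^{-1}\widehat\Omega_{21}.$$
Throughout, "OLS" means $\widehat{\boldsymbol\beta}$, the coefficient of $\mathbf X$ in the regression of $\mathbf y$ on $\mathbf X$ and $\mathbf Z$. The regression on $\mathbf X$ alone gives a matrix-weighted average of $\widehat{\boldsymbol\beta}$ and TSLS.

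With $\sigma^2:=\operatorname{Var}(\varepsilon_i)$, the standardized mean squared error (MSE) of OLS is
$$H:=\mathbb E\,|\mathbf Z\boldsymbol\Gamma(\widehat{\boldsymbol\beta}-\boldsymbol\beta)|^2/\sigma^2 .$$

### 2.2 The Anderson–Rubin Set (AR)

Let $z^2$ be $l$ times the $1-\alpha$ quantile of $F_{l,d}$. The AR set is
$$\mathcal C:=\{\mathbf b:\operatorname{AR}(\mathbf b)\le z^2\},\qquad \operatorname{AR}(\mathbf b):=\frac{|\mathbf H_z(\mathbf y-\mathbf X\mathbf b)|^2}{(1,-\mathbf b')\widehat\Omega(1,-\mathbf b')'} .$$
Its coverage is exactly $1-\alpha$. We call a confidence set *valid* if its coverage is at least $1-\alpha$ for all $\boldsymbol\beta$, $\boldsymbol\Gamma$ and $\Omega$.

It is convenient to standardize. With $\widehat\omega^2:=\widehat\Omega_{11}-\widehat\Omega_{12}\widehat{\boldsymbol\beta}$, let
$$y:=\frac{(\mathbf Z'\mathbf Z)^{-1/2}\mathbf Z'(\mathbf y-\mathbf X\widehat{\boldsymbol\beta})}{\widehat\omega},\quad X:=(\mathbf Z'\mathbf Z)^{-1/2}\mathbf Z'\mathbf X\widehat\Omega_{22}^{-1/2},\quad b:=\frac{\widehat\Omega_{22}^{1/2}(\mathbf b-\widehat{\boldsymbol\beta})}{\widehat\omega}.$$
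Put $W:=[y,X]$, and write $\beta$ for the image of $\boldsymbol\beta$. This change of coordinates preserves convex combinations and ratios of volumes. It places OLS at the origin and gives
$$\operatorname{AR}(b)=\frac{|y-Xb|^2}{1+|b|^2}.$$

### 2.3 The CLS Confidence Set

For one regressor, the estimated proportion of Ginestet et al. (2015) is the reciprocal of one plus a Hausman statistic. We use its analogue
$$\widehat\pi:=\frac1{1+|y|^2+\|W\|_F^2/d}.\tag{1}$$
Here $|y|^2$ is the AR statistic evaluated at OLS, and the last term allows for the sampling error of OLS.

If $\mathcal C$ contains OLS, let $\mathcal C^\circ:=\mathcal C$. Otherwise, each ray from OLS that meets $\mathcal C$ does so in an interval of distances $[\varrho_-,\varrho_+]$, with $0<\varrho_-\le\varrho_+\le\infty$. The set $\mathcal C^\circ$ is obtained by replacing each such interval with
$$\big[(1-\widehat\pi)\varrho_-,\ (1-\kappa^3\widehat\pi)\varrho_+\big],\qquad \kappa:=\varrho_-/\varrho_+ .\tag{2}$$
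Thus each endpoint is replaced by a convex combination of itself and OLS.

**Proposition 1.** *Assume (A1–A3) and $k\ge3$. Then:*

*(i) In every sample, $\operatorname{vol}\mathcal C^\circ\le\operatorname{vol}\mathcal C$. The inequality is strict if $\mathcal C$ is bounded, has positive volume and excludes OLS.*

*(ii) For all $\boldsymbol\beta$, $\boldsymbol\Gamma$ and $\Omega$, the coverage of $\mathcal C^\circ$ is strictly greater than $1-\alpha$.*

The exact AR set is therefore inadmissible with respect to coverage and volume. When $\Omega$ is known, take $\widehat\Omega=\Omega$ and $d=\infty$. The proposition then holds without (A3), except that coverage equals $1-\alpha$ under exact exogeneity.

### 2.4 The Threshold at Three Regressors

The next result determines when a cost-free gain can survive strong instruments.

**Proposition 2.** *Assume (A1–A2) and fix $k$, $l$ and $\Omega$. Let $n\to\infty$, with $\lambda_{\min}(\boldsymbol\Gamma'\mathbf Z'\mathbf Z\boldsymbol\Gamma)\to\infty$ and $H$ bounded.*

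*(i) If $k\ge3$, then for some $\epsilon>0$,*
$$\liminf P\{\operatorname{vol}\mathcal C^\circ<(1-\epsilon)\operatorname{vol}\mathcal C\}>0.$$

*(ii) If $k\le2$, let $\mathcal C'$ be any valid sets with $\operatorname{vol}\mathcal C'\le\operatorname{vol}\mathcal C$ in every sample. Then for every $\epsilon>0$,*
$$P\{\operatorname{vol}\mathcal C'<(1-\epsilon)\operatorname{vol}\mathcal C\}\to0.$$

## 3. Extension to Many Regressors

### 3.1 The Optimal Proportion

Suppose OLS is combined with an independent unbiased estimator having the asymptotic TSLS covariance $\sigma^2(\boldsymbol\Gamma'\mathbf Z'\mathbf Z\boldsymbol\Gamma)^{-1}$. The standardized MSE of the combination is $\pi^2H+(1-\pi)^2k$. As in Ginestet et al. (2015, Proposition 2), it is minimized by
$$\pi^*:=\frac{k}{k+H}.$$
This oracle proportion multiplies the root MSE by $\sqrt{1-\pi^*}$. We now obtain the same factor for confidence sets, by spending the surplus coverage of $\mathcal C^\circ$.

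### 3.2 The CLS Ellipsoid

Define
$$A:=X'X-z^2I,\quad B:=|y|^2-z^2,\quad \widetilde\beta:=A^{-1}X'y,\quad V:=\widetilde\beta'A\widetilde\beta-B,$$
and write $|b|_A^2:=b'Ab$. When $A\succ0$ and $V>0$, the AR set is the ellipsoid $|b-\widetilde\beta|_A^2\le V$, centred at a $k$-class estimator (Dufour and Taamouti, 2005; Londschien and Bühlmann, 2024). The condition $A\succ0$ says that the Cragg–Donald statistic $F_{\min}:=\lambda_{\min}(X'X)/l$ exceeds $z^2/l$, which tends to one as $l\to\infty$.

The construction rests on a geometric observation. In high dimension, the line from OLS through the true parameter is almost tangent to the AR ellipsoid. The points of tangency lie on a smaller ellipsoid, whose centre is a convex combination of OLS and $\widetilde\beta$.

To make this precise, let $B_+:=\max(B,0)$ and $\Delta:=\sqrt l\log l$, and put
$$\bar\pi:=\frac V{V+B_+},\quad B_1:=(B_++\Delta)\Big(1+\frac\Delta{\lambda_{\min}(A)}\Big),\quad U:=\sqrt{B_1}+\sqrt{B_1-B_++\Delta}.$$
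The CLS ellipsoid is
$$\mathcal E:=\big\{b:\ |b-(1-\bar\pi)\widetilde\beta|_A\le(\sqrt{\bar\pi}+z^{-2})U\big\}.\tag{3}$$
It has the shape of the AR ellipsoid, and its centre gives weight $\bar\pi$ to OLS. Set $\mathcal C^*:=\mathcal E$ if
$$\lambda_{\min}(A)\ge1,\qquad V>0,\qquad \widehat\pi\ge l^{-4},\qquad \operatorname{vol}\mathcal E<\operatorname{vol}\mathcal C,\tag{4}$$
and set $\mathcal C^*:=\mathcal C^\circ$ otherwise.

**Proposition 3.** *Assume (A1–A3) and $k\ge3$.*

*(i) In every sample, $\operatorname{vol}\mathcal C^*\le\operatorname{vol}\mathcal C$. There is $l_0(\alpha)$ such that $\mathcal C^*$ is valid whenever $l\ge l_0(\alpha)$.*

*(ii) Let $k\to\infty$ with $\sqrt l\log l=o(k)$. Suppose that the multiple correlation of $\varepsilon_i$ with the first-stage errors is bounded away from one, and that $\boldsymbol\Gamma'\mathbf Z'\mathbf Z\boldsymbol\Gamma\preceq O(n)\,\Omega_{22}$. Then for every $\epsilon>0$, with probability tending to one, either $F_{\min}<1+\epsilon$ or*
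$$(\operatorname{vol}\mathcal C^*)^{1/k}\le\big(\sqrt{1-\pi^*}+\epsilon\big)(\operatorname{vol}\mathcal C)^{1/k}.$$
*If also $\liminf\pi^*>0$, then $P\{F_{\min}\ge1+\epsilon,\ \mathcal C^*\ne\mathcal E\}\to0$.*

When $\mathcal C^*=\mathcal E$, the projection interval for every linear combination of coefficients is shortened by the same factor.

The gain does not require confounding to be small. For example, let $l=k$ and $\boldsymbol\Gamma'\mathbf Z'\mathbf Z\boldsymbol\Gamma=10\,l\,\Omega_{22}$, so that $F_{\min}>1.3$ with probability tending to one. If the multiple correlation of the errors is $\rho$, then $H/k\to10\rho^2$. The limiting factor is below one for every $\rho<1$. For $\rho=0.3$, it is at most $0.69$.

The factor cannot be improved uniformly, even by sets that are sometimes larger than the AR set.

**Proposition 4.** *Assume (A1–A3), and let $k\to\infty$ with $\sqrt l\log l=o(k)$. Fix $p\in(0,1)$ and $\epsilon>0$. For any valid sets $\mathcal C'$, there are parameters satisfying the conditions of Proposition 3(ii), with $\pi^*\to p$ and $F_{\min}\to\infty$ in probability, such that*
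$$\liminf P\big\{(\operatorname{vol}\mathcal C')^{1/k}\ge(\sqrt{1-p}-\epsilon)(\operatorname{vol}\mathcal C)^{1/k}\big\}\ge1-\alpha .$$

## 4. Conclusions

Under (A1–A3), convex combination with OLS improves identification-robust inference when there are at least three endogenous regressors. No bound on the bias of OLS is needed. With many regressors, the attainable improvement is governed by the proportion that Ginestet et al. (2015) introduced for point estimation.

There are several limitations. We have not evaluated $K_0$ or $l_0$, although neither enters the definition of the sets, and we report no simulations. For small $k$, the gain from (2) is small. The volume comparison is uninformative when the AR set has infinite volume, and unbounded sets cannot be avoided by any valid procedure (Dufour, 1997). Finally, the proofs use normality and homoscedasticity.

## Appendix: Proofs of Propositions

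### A.1 Notation

The letter $K$ denotes constants depending only on $\alpha$, and $x\lesssim y$ means $x\le l^Ky$. The constant $K_0$ is chosen last. Except in the proof of Proposition 2, we have $l\ge k\ge3$, and we may assume
$$d\ge500,\qquad z^2\ge6.25,\qquad |z^2-l|\le K\sqrt l .$$
The second inequality holds because $z^2$ increases with $l$ and $1-\alpha$, and the 90% point of $\chi^2_3$ exceeds $6.25$.

The matrix $\widehat\Omega$ is independent of $\mathbf Z'[\mathbf y,\mathbf X]$. Put $\boldsymbol\Pi:=(\mathbf Z'\mathbf Z)^{1/2}\boldsymbol\Gamma$ and $\Pi:=\boldsymbol\Pi\widehat\Omega_{22}^{-1/2}$. Given $\widehat\Omega$, the matrix $W$ has mean $M:=[\Pi\beta,\Pi]$ and independent normal rows. Their covariance $\Sigma$ has the eigenvalues of $\widehat\Omega^{-1}\Omega$. Write $P_\Sigma$ for this conditional law, and $P_I$ for the law with the same mean and identity covariance. Let
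$$\Lambda:=\max(\|\Sigma\|,\|\Sigma^{-1}\|),\qquad \zeta:=1+\|W-M\|_F .$$
Differentiating the density along $\Sigma_\lambda:=I+\lambda(\Sigma-I)$ gives, for any $\psi$ of polynomial growth,
$$|\mathbb E_\Sigma\psi-\mathbb E_I\psi|\lesssim\Lambda^2\|\Sigma-I\|\sup_{0\le\lambda\le1}\mathbb E_{\Sigma_\lambda}[\zeta^2|\psi|].\tag{5}$$

If $\beta=0$, then $\mathcal C^\circ$ covers $\beta$ exactly when $\mathcal C$ does, and we put $G:=0$. Otherwise, let
$$c:=(1+|\beta|^2)^{-1/2},\quad s:=c|\beta|,\quad x:=X\beta/|\beta|,\quad S:=cy-sx,\quad T:=sy+cx .$$
Let $X_\perp$ be $X$ times an orthonormal basis of $\beta^\perp$. Under $P_I$, the vector $S\sim N(0,I_l)$ is independent of $(T,X_\perp)$, as in Kleibergen (2002) and Moreira (2003). Write $\mu:=\mathbb E_IT$, so that $y$ and $x$ have means $s\mu$ and $c\mu$. The coverage surplus will be measured by
$$G:=\pi_0\min\{1,\ sc(1+|\mu|)\},\qquad \pi_0:=\frac1{1+s^2|\mu|^2+\|M\|_F^2/d}.$$

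Let $N$ be the smaller eigenvalue of the Gram matrix of $(S,T)$. That matrix equals $NI+(r,\tau)'(r,\tau)$, where $\tau\ge0$ and $r^2=|S|^2-N$. With $y_*:=cr+s\tau$ and $x_*:=c\tau-sr$,
$$\operatorname{AR}(\varrho\beta/|\beta|)=N+\frac{(y_*-\varrho x_*)^2}{1+\varrho^2}.$$
When $N<z^2$, put $a:=\sqrt{z^2-N}$. Then $\beta\in\mathcal C$ if and only if $|r|\le a$, and $0\in\mathcal C$ if and only if $|y_*|\le a$.

Let $\kappa$ refer to the ray through $\beta$, with $\kappa:=0$ if this ray misses $\mathcal C$. If $v:=\min(x_*,y_*)>a$, then
$$\varrho_\pm=\frac{x_*y_*\pm a\sqrt{x_*^2+y_*^2-a^2}}{x_*^2-a^2}.$$
The square root lies between $\max(x_*,y_*)$ and $\sqrt2\max(x_*,y_*)$, so
$$1-3a/v\le\kappa\le e^{-2a/v}.\tag{6}$$
If $y_*>a\ge x_*$, then $\kappa=0$.

For $0\le\nu<1$, let $e(\nu):=\nu sc/(1-\nu c^2)$. Direct substitution gives
$$\operatorname{AR}\Big(\frac\beta{1-\nu}\Big)=\frac{|S-e(\nu)T|^2}{1+e(\nu)^2}=N+\frac{(r-e(\nu)\tau)^2}{1+e(\nu)^2}.\tag{7}$$
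Finally, when $0\notin\mathcal C$, definition (2) is equivalent to
$$\beta\in\mathcal C^\circ\iff \beta/(1-\nu)\in\mathcal C\ \text{ for some }\nu\in[\kappa^3\widehat\pi,\widehat\pi].\tag{8}$$

### A.2 Four Lemmas

**Lemma 1.** *Let $a>0$ and $0<u\le t$. Put $\bar m:=(t+u)/2$ and $h:=a+(t-u)/2$. If $\log(t/u)\ge\bar mh$, then $[-a+u,a+t]$ has at least the standard normal probability of $[-a,a]$.*

*Proof.* Define $\gamma(m)$ by $\Phi(m+\gamma)-\Phi(m-\gamma)=2\Phi(a)-1$. Then $\gamma(0)=a$ and $\gamma'=\tanh(m\gamma)$. Suppose that $\gamma(\bar m)>h$. Integrating up to the point where $\gamma=h$, and using the concavity of $\tanh$, we obtain
$$h-a<\int_0^{\bar m}\tanh(mh)\,dm\le\bar m\tanh\frac{\bar mh}2\le\bar m\,\frac{t-u}{t+u}=h-a .$$
This contradiction shows that $\gamma(\bar m)\le h$. ∎

**Lemma 2.** $P_I(\beta\in\mathcal C^\circ)-P_I(\beta\in\mathcal C)\gtrsim G$.

*Proof.* *Step 1: the conditional law.* Condition on $(T,X_\perp)$ and put $q:=|T|^2$. The variables $S_1:=S'T/\sqrt q$ and $S_2:=|S|^2-S_1^2$ are independent, with laws $N(0,1)$ and $\chi^2_{l-1}$. They satisfy
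$$S_1=r\sqrt{1-N/q},\qquad S_2=N(1+r^2/q).$$
Let $f_{l-1}$ be the $\chi^2_{l-1}$ density. Changing variables, $(r,N)$ has density $\phi(r)f_{l-1}(N)w(r)$ on $\mathbb R\times(0,q)$, where
$$w(r)=\Big(1+\frac{r^2}q\Big)^{(l-3)/2}\frac{\tau^2+r^2}{\tau\sqrt q},\qquad \tau^2=q-N .$$
Since $w$ increases with $|r|$, every set $\mathcal I\subset\mathbb R$ satisfies
$$\int(1_{\mathcal I}-1_{[-a,a]})\,\phi\,w\ \ge\ w(a)\int(1_{\mathcal I}-1_{[-a,a]})\,\phi .\tag{9}$$

Now also fix $N$. If $N\ge z^2$, the conditional coverage of $\mathcal C$ is zero. If $N<z^2$ and $s\tau+ca\le a$, then $|r|\le a$ implies $|y_*|\le a$, and hence $\mathcal C^\circ=\mathcal C$. No coverage is lost in either case. We therefore assume $N<z^2$ and $s\tau+ca>a$.

*Step 2: an interval on which $\mathcal C^\circ$ covers.* Write $m(r):=e(\widehat\pi)\tau=sc\tau/Q(r)$, where
$$Q(r):=s^2+N+y_*^2+(N+r^2+q+\|X_\perp\|_F^2)/d .$$
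For $r\ge a$, we have $y_*>a$ and $m$ is decreasing. Hence $t=m(a+t)$ has a unique solution $t>0$. Let $y_+$ and $Q_+$ be the values of $y_*$ and $Q$ at $r=a+t$, and put $Y:=\min(y_+,c\tau+a)>a$. Since $sc\tau\le Y$ and $Q_+\ge\max(z^2,Y^2)$,
$$t\le\min(Y/z^2,\ 1/Y)\le1/z.\tag{10}$$
Let $u:=t\exp\{-3a/(2Y)\}$. By (10), $t-u\le3a/(2z^2)\le0.24a$.

We claim that $\beta\in\mathcal C^\circ$ for every $r\in[-a+u,a+t]$. If $y_*\le a$, then $|r|\le a$ and $|y_*|\le a$, so the claim holds. Suppose that $y_*>a$. By (7), (8) and $e(\kappa^3\widehat\pi)\le\kappa^3e(\widehat\pi)$, it suffices to show
$$r-a\le m(r)\qquad\text{and}\qquad\kappa^3m(r)\le r+a .$$
The first inequality follows from the definition of $t$. The second is trivial if $\kappa=0$, so assume $v>a$, and note that $v\le Y$.

Put $j:=a+t-r\le2.24a$. Then $y_+\le y_*+j\le3.24y_*$, so (10) gives $a+t\le2y_*$. Consequently $(a+t)^2-r^2\le4jy_*$, and
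$$\frac{m(r)}t=\frac{Q_+}{Q(r)}\le1+\frac{2jy_*+j^2+4jy_*/d}{y_*^2}\le\exp\Big\{\Big(2+\frac4d\Big)\frac j{y_*}\Big\}\le\exp\frac{4.5a}v .$$
Combining this with (6) yields $\kappa^3m(r)\le t\exp(-1.5a/v)\le u\le r+a$. The claim follows.

*Step 3: the size of the surplus.* Let $u_1:=t\exp\{-9a/(8Y)\}>u$. For the pair $(u_1,t)$, we have $\bar mh\le1.12a/Y$, so Lemma 1 applies. By (9), the conditional surplus is nonnegative for every $(T,X_\perp,N)$.

Moreover, $u_1-u\ge ta/(12Y)$. When $a\le1$, the additional interval $[-a+u,-a+u_1]$ lies in $[-1,1]$, and $Y\le2sc\tau+2$. For $\mathcal I=[-a+u,a+t]$, the right side of (9) is then at least
$$\frac\tau{\sqrt q}\cdot\frac{\phi(1)\,a\min(1,sc\tau)}{48\,Q_+}.\tag{11}$$

The event $q\ge z^2+1+|\mu|^2$ has probability at least $\frac12P(\chi_l^2\ge z^2+1)\gtrsim1$. By Markov's inequality, its probability remains $\gtrsim1$ if we also require $(T,X_\perp)$ to lie within $l^K$ of its mean. On this event, take $N\in[z^2-1,z^2-\frac14]$. Then
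$$\tfrac12\le a\le1,\qquad \tau^2\ge1+|\mu|^2,\qquad s\tau+ca>a,\qquad \tau/\sqrt q\gtrsim1,\qquad Q_+\lesssim1/\pi_0 .$$
Stirling's formula gives $f_{l-1}(N)\gtrsim1$ on this range. Integrating (11) proves the lemma. ∎

**Lemma 3.** *For every $\Sigma\succ0$,*
$$P_\Sigma(\beta\in\mathcal C^\circ)-P_\Sigma(\beta\in\mathcal C)\ge G\big\{l^{-K}-(l\Lambda)^K\|\Sigma-I\|\big\}.$$

*Proof.* We compare the coverage event with a ball whose centre is nonrandom. Let $m_0:=\pi_0sc\,\mu$ if $sc(1+|\mu|)\ge1$, and $m_0:=0$ otherwise. In both cases, $|m_0|^2\le G\le1$.

Choose $\nu:=0$ if $0\in\mathcal C$. If $0\notin\mathcal C$, choose $\nu$ as in (8) when $\beta\in\mathcal C^\circ$, and $\nu:=\widehat\pi$ when $\beta\notin\mathcal C^\circ$. Then $\nu\le\min(\widehat\pi,1/7)$, and by (7),
$$\beta\in\mathcal C^\circ\iff|S-e(\nu)T|\le z\sqrt{1+e(\nu)^2}.$$
We use three estimates.

(a) As a function of $W$, $\widehat\pi^{-1/2}$ is $\sqrt2$-Lipschitz and at least one. It equals $\pi_0^{-1/2}$ at $W=M$. Hence $\widehat\pi\le9\zeta^2\pi_0$ and $|\widehat\pi-\pi_0|\le K\zeta^4\pi_0^{3/2}$.

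(b) We have $e(\nu)\le2\widehat\pi sc$, $\ |e(\nu)-\nu sc|\le2\widehat\pi^2sc$, and $sc|T|\le\pi_0^{-1/2}+\zeta$.

(c) We have $(\widehat\pi-\nu)sc|T|\lesssim\zeta\widehat\pi$. If $0\in\mathcal C$, this follows from $s|T|=|y-cS|\le z+|S|$. The only other nontrivial case is $\beta\in\mathcal C^\circ$, where $\widehat\pi-\nu\le3(1-\kappa)\widehat\pi$ and $|T|\le\tau+z$. Now $sc\tau\le v+|r|$. Using (6) when $v>a$, we obtain $(1-\kappa)sc\tau\le3z+|S|$, which proves (c).

Together these give $|e(\nu)T-m_0|+z\,e(\nu)\lesssim\zeta^5G$. Therefore
$$\psi:=1\{\beta\in\mathcal C^\circ\}-1\{|S-m_0|\le z\}$$
vanishes unless $R:=|S-m_0|$ satisfies $|R-z|\le l^K\zeta^5G$.

Under $P_{\Sigma_\lambda}$, regress the remaining noise columns on $S$. This gives $\zeta\le\zeta_0(2+R)$, where $\zeta_0$ is independent of $R$. Moments of any fixed order of $\zeta_0$ and $R$ are at most $(l\Lambda)^K$. The density of $R$ is a mixture of scaled chi densities, and is bounded by $\Lambda^{1/2}$.

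On $\{|R-z|\le1\}$, we use this density bound conditionally on $\zeta_0$. On the complement, we use $|\psi|\le l^K\zeta^5G$. It follows that $\mathbb E_{\Sigma_\lambda}[\zeta^2|\psi|]\le(l\Lambda)^KG$, and (5) gives
$$|\mathbb E_\Sigma\psi-\mathbb E_I\psi|\le(l\Lambda)^KG\|\Sigma-I\|.$$

It remains to consider $P_{\Sigma_\lambda}(|S-m_0|\le z)-P_{\Sigma_\lambda}(|S|\le z)$. This is even in $m_0$ and vanishes at $m_0=0$. The density of $S-m_0$, differentiated once in $\lambda$ and twice in $m_0$, has $L^1$ norm at most $(l\Lambda)^K\|\Sigma-I\|$. By Taylor's theorem, the difference changes by at most $(l\Lambda)^K|m_0|^2\|\Sigma-I\|$ between $\lambda=0$ and $\lambda=1$. The result now follows from Lemma 2. ∎

**Lemma 4.** *For each fixed $j$, with constants that may depend on $j$,*
$$\mathbb E\big[G\Lambda^j\|\Sigma-I\|\big]\lesssim d^{-1/2}\,\mathbb E G,\qquad\text{and}\qquad\mathbb EG>0.$$

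*Proof.* The construction is equivariant under $\mathbf y\mapsto\lambda\mathbf y+\mathbf X\mathbf v$, $\lambda\neq0$, and under nonsingular linear maps of the columns of $\mathbf X$. We may therefore take $\Omega=I$. Then $\sigma^2=1+|\boldsymbol\beta|^2$, and $\sqrt d\,\widehat{\boldsymbol\beta}\sim N(0,\widehat\Omega_{22}^{-1})$ given $\widehat\Omega_{22}$.

The diagonal entries of $\widehat\Omega$ and $\widehat\Omega^{-1}$ have laws $\chi^2_d/d$ and $d/\chi^2_{d-k}$. Hence all moments of fixed order of $\Xi:=2\Lambda(1+\sqrt d\,|\widehat{\boldsymbol\beta}|)$ are $\lesssim1$. Also, $\|\Sigma-I\|\le\Lambda\|\widehat\Omega-I\|_F$ and $\mathbb E\|\widehat\Omega-I\|_F^2\lesssim1/d$.

Let $\pi_{00}$ be the value of $\pi_0$ at $\widehat\Omega=I$. Since $|\boldsymbol\Pi\widehat{\boldsymbol\beta}|\le\Xi\|\boldsymbol\Pi\|_F/\sqrt d$, the term $\|M\|_F^2/d$ ensures that $\Xi^{-K}\le\pi_0/\pi_{00}\le\Xi^K$. Likewise, $sc(1+|\mu|)=c^2|\beta|+c|\Pi\beta|$ is within a factor $\Lambda^K$ of $\|\boldsymbol\beta-\widehat{\boldsymbol\beta}\|_*$, where
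$$\|\mathbf v\|_*:=|\mathbf v|/\sigma^2+|\boldsymbol\Pi\mathbf v|/\sigma .$$
Put $L:=\max_{|\mathbf v|=1}\|\mathbf v\|_*$ and $\bar G:=\pi_{00}\min\{1,\|\boldsymbol\beta\|_*+L/\sqrt d\}>0$. Then $G\le\Xi^K\bar G$. By the Cauchy–Schwarz inequality, the expectation in the lemma is $\lesssim d^{-1/2}\bar G$.

It remains to show that $\mathbb EG\gtrsim\bar G$. By duality, some unit vector $\mathbf e$ satisfies $\|\mathbf v\|_*\ge L|\mathbf e'\mathbf v|$ for all $\mathbf v$. The event $\sqrt d\,|\mathbf e'\widehat{\boldsymbol\beta}|\ge\frac12$ has probability at least $\frac12$. The law of $\widehat{\boldsymbol\beta}$ is symmetric, and
$$\max_\pm\|\boldsymbol\beta\pm\widehat{\boldsymbol\beta}\|_*\ge\max(\|\boldsymbol\beta\|_*,\|\widehat{\boldsymbol\beta}\|_*).$$
Hence $\|\boldsymbol\beta-\widehat{\boldsymbol\beta}\|_*\ge(\|\boldsymbol\beta\|_*+L/\sqrt d)/3$ with probability at least $\frac14$. Since $\Xi\le l^K$ with probability at least $\frac78$, the bound follows. ∎

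### A.3 Proof of Proposition 1

For (i), use polar coordinates at OLS. It suffices to compare $\varrho_+^k-\varrho_-^k$ before and after (2), on rays with $\varrho_+<\infty$. The function $\nu\mapsto1-(1-\nu)^k$ is strictly concave and vanishes at zero. Since $\kappa^3\ge\kappa^k$,
$$\varrho_+^k\{1-(1-\kappa^3\widehat\pi)^k\}\ \ge\ \kappa^3\varrho_+^k\{1-(1-\widehat\pi)^k\}\ \ge\ \varrho_-^k\{1-(1-\widehat\pi)^k\}.$$
The left side is the amount removed and the right side is the amount added. The first inequality is strict when $0<\kappa<1$.

For (ii), average Lemma 3 over $\widehat\Omega$, and recall that $\mathcal C$ has coverage $1-\alpha$. By Lemma 4, the coverage of $\mathcal C^\circ$ is at least
$$1-\alpha+(l^{-K}-l^Kd^{-1/2})\,\mathbb EG .$$
This exceeds $1-\alpha$ when $K_0$ is large enough. For known $\Omega$, Lemma 2 applies directly. ∎

### A.4 Proof of Proposition 2

Here constants may also depend on $l$. Take $\Omega=I$, so that
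$$\sigma^2H=|\boldsymbol\Pi\boldsymbol\beta|^2+\|\boldsymbol\Pi\|_F^2/(d-k-1).\tag{12}$$
The assumptions give $\boldsymbol\beta\to0$, and both terms on the right are bounded. Let $[y_0,X_0]:=(\mathbf Z'\mathbf Z)^{-1/2}\mathbf Z'[\mathbf y,\mathbf X]$, and use the coordinates $\theta:=(\boldsymbol\Pi'\boldsymbol\Pi)^{1/2}\boldsymbol\beta$. Then
$$\xi:=(\boldsymbol\Pi'\boldsymbol\Pi)^{-1/2}\boldsymbol\Pi'y_0\sim N(\theta,I_k),\qquad J:=|y_0|^2-|\xi|^2\sim\chi^2_{l-k}.$$
For fixed $\boldsymbol\Pi$ and $\Omega$, the rest of the data, including $J$, is independent of $\xi$ and has a law free of $\theta$.

Let $z_\infty^2$ be the $1-\alpha$ quantile of $\chi_l^2$. The coefficients of the quadratic defining $\mathcal C$ differ by $o_p(1)$ from those of $|\cdot-\xi|^2+J-z_\infty^2$. Thus $\mathcal C$ is asymptotically a ball with centre $\xi$ and radius $a:=(z_\infty^2-J)_+^{1/2}$, and is empty when $J>z_\infty^2$. Let $v_a$ be the volume of this ball.

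(i) By affine invariance, $\operatorname{vol}\mathcal C^\circ/\operatorname{vol}\mathcal C$ depends only on $\widehat\pi$ and on the distance from OLS to the centre of $\mathcal C$, measured so that $\mathcal C$ is a unit ball. When this distance exceeds one, the ratio is continuous, and it is below one by Proposition 1. By (12), both $1/\widehat\pi$ and the OLS point are tight, and the latter is independent of $(\xi,J)$. So, with probability bounded away from zero, the distance lies in $[2,3]$ and $\widehat\pi$ is bounded away from zero. Compactness gives (i).

(ii) We use a limiting Bayes argument of the type employed by Joshi (1969). Let $\phi$ be the $N(0,I_k)$ density and $\phi_a$ its value at radius $a$. For $0<\delta\le\frac14$ and $R\ge1$, put
$$g(\theta):=(1+|\theta|^2)^{-\delta}(1+|\theta|^2/R^2)^{-2}.$$
For every sample,
$$\int_{\mathcal C'}g(\theta)\phi(\xi-\theta)\,d\theta\le g(\xi)\phi_a\operatorname{vol}\mathcal C'+\int\{g(\xi+w)\phi(w)-g(\xi)\phi_a\}_+\,dw .$$
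The left side is also at most the integrable function $(g*\phi)(\xi)$.

Integrate over $\xi$ and average over the rest of the data. By validity, the left side gives at least $(1-\alpha)\int g$. Since $(\operatorname{vol}\mathcal C'-v_a)_+\to0$ in measure, any excess over $v_a$ contributes $o(1)$ by dominated convergence. Also, $\mathbb E[\phi_av_a+\int(\phi-\phi_a)_+]=1-\alpha$. Therefore
$$\limsup\mathbb E\int g(\xi)\,\phi_a\,(v_a-\operatorname{vol}\mathcal C')_+\,d\xi\le\sup_{a\le z_\infty}\int I_a(w)\,dw,\tag{13}$$
where
$$I_a(w):=\int\{g(\xi+w)\phi(w)-g(\xi)\phi_a\}_+\,d\xi-(\phi(w)-\phi_a)_+\int g .$$

Considering the two signs of $\phi(w)-\phi_a$, and using $1-e^{-x}\le x$, we find that for one choice of sign,
$$I_a(w)\le\phi(w)\int g(\xi)\Big\{\Big|\log\frac{g(\xi\pm w)}{g(\xi)}\Big|-\tfrac12\big||w|^2-a^2\big|\Big\}_+d\xi .$$
The absolute logarithm is at most $K\eta(\xi)|w|(1+|w|)$, where $\eta(\xi):=\delta/(1+|\xi|)+1/(R+|\xi|)$. The positive part therefore vanishes unless $\big||w|-a\big|\le2K\eta(\xi)(1+|w|)$. Integrating in $w$ bounds the right side of (13) by $K\int g\eta^2$. For $k\le2$, this is at most $K(\delta+R^{-2\delta})$.

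Since $g\ge(1+|\theta|^2)^{-3}$, we may let $R\to\infty$ and then $\delta\to0$. It follows that $(v_a-\operatorname{vol}\mathcal C')_+\to0$ in probability for bounded $\theta$, which proves (ii). ∎

### A.5 Proof of Proposition 3

(i) The volume inequality follows from (4) and Proposition 1. For coverage, let $\mathcal L$ be the event that (4) holds and $\beta\in\mathcal C^\circ\setminus\mathcal E$. On $\mathcal L$, we can write $\beta=(1-\nu)b$ with $b\in\mathcal C$ and $0\le\nu\le z^{-2}$.

Since $\bar\pi(1-\bar\pi)|\widetilde\beta|_A^2=(1-\bar\pi)V$, we have
$$|b-(1-\bar\pi)\widetilde\beta|_A^2=\bar\pi|b|_A^2+(1-\bar\pi)\big(|b-\widetilde\beta|_A^2-V\big)\le\bar\pi|b|_A^2 .$$
By (3), $\beta\notin\mathcal E$ therefore forces $|b|_A>U$. In particular, $\beta\ne0$. We draw two consequences.

First, $N<z^2-\Delta$ on $\mathcal L$. Otherwise, for all real $\lambda$,
$$\lambda^2(|b|_A^2+\Delta|b|^2)-2\lambda\,y'Xb+B+\Delta\ge0 .$$
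This gives $B\ge-\Delta$ and $(y'Xb)^2\le B_1|b|_A^2$. As $b\in\mathcal C$, we obtain $|b|_A^2-2\sqrt{B_1}|b|_A+B\le0$. Hence $|b|_A\le U$, a contradiction.

Second, $1\lesssim\zeta^3G$ on $\mathcal L$. Indeed, (4) gives $|y|\le l^2$ and
$$\sqrt{z^2+1}\,|b|\le|Xb|\le|y|+z(1+|b|).$$
So $|b|\lesssim1$ and $c\gtrsim1$. Since $|Xb|\ge|b|_A>1$,
$$\tfrac12\le|X\beta|\le(s/c)(|\mu|+\zeta)\lesssim\zeta\,sc(1+|\mu|).$$
Finally, $l^{-4}\le\widehat\pi\le9\zeta^2\pi_0$. These bounds give the second claim.

By (5) and the Cauchy–Schwarz inequality, we now have
$$P_\Sigma(\mathcal L)\lesssim G\,\mathbb E_\Sigma\big[\zeta^31\{N<z^2-\Delta\}\big]\lesssim G\big\{P_I(N<z^2-\Delta)^{1/2}+\Lambda^K\|\Sigma-I\|\big\}.$$
Removing from $S$ its component along $T$ shows that
$$\sqrt N\ge\min(\sqrt{S_2},|T|)-|S_1| .$$
Under $P_I$, both $S_2$ and $|T|^2$ are stochastically at least $\chi^2_{l-1}$. Gaussian concentration then gives
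$$P_I(N<z^2-\Delta)\le K\exp\{-(\log l)^2/K\}.$$
This is eventually smaller than any power of $1/l$. For $l\ge l_0(\alpha)$, subtracting $P_\Sigma(\mathcal L)$ thus leaves a bound of the form in Lemma 3. Lemma 4 yields validity, as before.

(ii) By passing to subsequences, assume that $\pi^*$ converges. If its limit is zero, part (i) suffices. Otherwise, $H=O(k)$.

Take $\Omega=I$. The assumptions then say that $\sigma^2$ is bounded and $\|\boldsymbol\Pi\|^2=O(d)$. Gaussian concentration given $\widehat\Omega_{22}$, together with (12), yields
$$|\Pi\beta|^2\le\sigma^2H+o_p(k),\qquad 1+|\beta|^2=\sigma^2+o_p(1).$$
By (5) and (A3), the total variation distance between $P_\Sigma$ and $P_I$ is $o_p(1)$, so we may calculate under $P_I$. This gives $B_+\le\sigma^2H+o_p(k)$ and $1/\widehat\pi=O_p(l)$.

When $A\succ0$,
$$V=\max_b\{z^2(1+|b|^2)-|y-Xb|^2\}.$$
Restrict the maximum to $b\in\beta+\beta^\perp$, where $|b|\ge|\beta|$. Since $S$ is independent of $X_\perp$, its residual sum of squares on $X_\perp$ is $\chi^2_{l-k+1}$. Thus, at every instrument strength,
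$$V\ge(1+|\beta|^2)(z^2-\chi^2_{l-k+1})=\sigma^2k+o_p(k).$$

On $\{F_{\min}\ge1+\epsilon\}$, we have $\lambda_{\min}(A)\ge\epsilon l/2$ for large $l$. As $\Delta=o(k)$, this gives $U^2=B_++o_p(k)$. The ratio of the radii of $\mathcal E$ and $\mathcal C$ is therefore
$$\frac U{\sqrt{V+B_+}}+\frac U{z^2\sqrt V}\le\sqrt{\frac H{k+H}}+o_p(1)=\sqrt{1-\pi^*}+o_p(1).$$
Hence, on this event, (4) fails only with vanishing probability, and both assertions follow. ∎

### A.6 Proof of Proposition 4

We may assume $\epsilon<\sqrt{1-p}$. Take $\Omega=I$ and $\boldsymbol\Pi'\boldsymbol\Pi=l^2I$, and use the notation of Section A.4. Give $\theta=l\boldsymbol\beta$ the prior $N(0,hI_k)$, where $h:=(1-p)/p$. By (12), $\pi^*\to p$ in prior probability.

The posterior of $\theta$ is normal with covariance $(1-p)I_k$. Among sets of given volume, a ball about its mean has the largest posterior probability. Hence every set with at most the volume of a ball of radius $(\sqrt{1-p}-\epsilon/2)\sqrt k$ has posterior probability $o(1)$. By validity, $\mathcal C'$ has larger volume than this ball with prior predictive probability at least $1-\alpha-o(1)$.

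It remains to bound the volume of $\mathcal C$. Put
$$z_1^2:=z^2\|\widehat\Omega\|=l+O_p(\sqrt l),\qquad u:=y_0-X_0\boldsymbol\beta,\qquad A_0:=X_0'X_0-z_1^2I=l^2(I+o_p(1)).$$
The set $\mathcal C$ is contained in $\{\mathbf b:|y_0-X_0\mathbf b|^2\le z_1^2(1+|\mathbf b|^2)\}$. This ellipsoid has squared $A_0$-radius
$$z_1^2\sigma^2-|u|^2+|X_0'u+z_1^2\boldsymbol\beta|^2_{A_0^{-1}} .$$
The first two terms sum to $O_p(\sqrt l)$. In the third, $X_0'u+z_1^2\boldsymbol\beta=\boldsymbol\Pi'u+O_p(l)$ and $|\boldsymbol\Pi'u|^2=l^2k(1+o_p(1))$. In $\theta$-coordinates, $\mathcal C$ thus lies in a ball of radius $\sqrt k(1+o_p(1))$.

The required probability bound therefore holds on average over the prior. It still holds after restricting the prior to a set of probability tending to one on which $|\theta|^2/k\to h$. A suitable choice of parameters in that set completes the proof. ∎
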